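\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Eigen-componentwise convergence of a single run of SGD\\ with a small fixed step size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
When stochastic gradient descent (SGD) is applied to a consistent least-squares problem, the expected error decays most slowly along the smallest singular vector. We ask whether an individual run behaves in the same way. For SGD that samples one row at a time from a matrix of full column rank, we prove that it does for \emph{every} fixed step size below a threshold. Relative to the Kaczmarz step, the threshold is an inverse power of the norm of the row-normalized matrix and of the logarithm of the size and conditioning. From any initial error outside one proper subspace, almost every run converges at the rate given by the smallest singular value, up to a factor close to one, and its normalized error lies, on average over time, at the bottom of the spectrum. No spectral gap, genericity or lower bound on the noise is assumed. We then show that the principle can fail when blocks of rows are sampled. For every step size $\alpha\in(0,1)$ there is a problem of size $e^{O(1/\alpha)}$, with component Hessians of norm at most one, on which almost every run converges much faster than its smallest eigenvalue predicts. A shifted version converges almost surely to a strict saddle point.
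\end{abstract}

\section{Introduction}
SGD minimizes a finite sum $F=\frac1M\sum_{i=1}^M f_i$ by repeatedly stepping along the gradient of one randomly chosen term. For the least-squares (LS) problem $\min_x\frac12\|Ax-b\|^2$, where $A\in\mathbb{R}^{M\times N}$ has rows $a_i$, the update with fixed step size $\alpha$ is
\begin{equation}\label{sgd}
x_{k+1}=x_k+\alpha M\,(b_{i_k}-\ip{a_{i_k}}{x_k})\,a_{i_k},
\end{equation}
where the $i_k$ are independent and uniform. This is a randomized Kaczmarz step~\cite{SV} relaxed by the factor $\omega_i=\alpha M\|a_i\|^2$.

The error does not decay uniformly across the spectrum. Jiao, Jin and Lu~\cite{JJL} and Steinerberger~\cite{St} showed for randomized Kaczmarz that components along large singular vectors disappear first, and Chen and Nakatsukasa~\cite{CN} extended this to SGD. The resulting picture is that the error ends up along the small singular vectors and then decays at the rate they dictate. These results concern expectations, however, and a user observes one run.

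The goal of this paper is to prove the picture for a single run, over infinite time, and to show how it can fail. Theorem~\ref{main} proves it for~\eqref{sgd} on consistent problems whenever $\max_i\omega_i\le(2\Gamma\log(2M\chi))^{-C}$. Here $\Gamma$ is the squared norm of the row-normalized matrix and $\chi$ measures conditioning. The number $\Gamma$ is bounded, for example, if each row is non-orthogonal to a bounded number of others. In that case the step need only be polylogarithmically smaller than the Kaczmarz step, however clustered the singular values are. Theorem~\ref{block} shows that for blocks of rows no step size is small enough for all problems.

The rate of a single run is a Lyapunov exponent. Agaskar, Wang and Lu~\cite{AWL} observed for randomized Kaczmarz that it can be much better than the mean-square rate, and its sign governs the stability of SGD~\cite{CE,Z2}. The difficulty is to show that a run is not \emph{too fast}. Continuity theorems for Lyapunov exponents~\cite{AEV,Ba} concern perturbations of a fixed law and give no threshold in terms of the problem size. The quantitative bounds of De Moor, Dorsch and Schulz-Baldes~\cite{DDS} assume a lower bound on the noise that feeds the dominant directions. Gap-free bounds for Oja's iteration~\cite{AL} tie the step size to the number of iterations. As for failure, Ziyin et al.~\cite{Z1,Z2} showed that SGD can converge to maxima and saddles when the step size is large relative to the signal-to-noise ratio. In Corollary~\ref{saddle} that ratio is bounded below and the step size is arbitrarily small.

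Throughout, $\|\cdot\|$ is the 2-norm, $\sigma_\ell$ and $v_\ell$ are the singular values and right singular vectors of $A$, and $y_k=x_k-x_*$ is the error. Constants in $O(\cdot)$ are absolute.

\section{Motivation: Chen and Nakatsukasa's paper}
For a fixed step size, \cite{CN} proves the identity
\begin{equation}\label{mean}
\E\ip{y_k}{v_\ell}=(1-\alpha\sigma_\ell^2)^k\ip{y_0}{v_\ell},
\end{equation}
together with upper bounds on second moments. For a consistent problem with $\omega=\max_i\omega_i\le1$, the argument of~\cite{SV} gives
\begin{equation}\label{second}
\E[\|y_{k+1}\|^2\mid y_k]\le\|y_k\|^2-(2-\omega)\alpha\|Ay_k\|^2 .
\end{equation}
By Borel--Cantelli, \eqref{second} implies that a run converges at rate at least $(1-\omega/2)\alpha\sigma_{\min}^2$. Equation~\eqref{mean} suggests that it cannot do much better, but the mean may be carried by exponentially rare runs. A particular sequence of updates can cancel the slow component exactly, and the error then decays quickly until noise restores that component. Such sequences occur infinitely often, so the rate depends on how long the restoration takes. This is the mechanism in Kifer's example of a discontinuous Lyapunov exponent~\cite{Ki}. We will show that restoration is quick for single rows under the step size condition above, and that for blocks it can be delayed for an exponentially long time.

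\section{Eigencomponent Convergence of a Single Run: General Results}
Let $A$ have full column rank and no zero row, and let $Ax_*=b$. Define
\[
u_i=\frac{a_i}{\|a_i\|},\qquad G_{ij}=\ip{u_i}{u_j},\qquad \Gamma=\|G\|,\qquad
\chi=\frac{\max_i\|a_i\|^2}{\min\{\sigma_{\min}^2,\min_i\|a_i\|^2\}} .
\]

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Suppose that
\[
0<\omega=\alpha M\max_i\|a_i\|^2\le\big(2\Gamma\log(2M\chi)\big)^{-C},
\]
and put $\varepsilon=3\omega^{1/100}$. Then there is a proper subspace $V\subset\mathbb{R}^N$ such that, for every $y_0\notin V$, the iteration~\eqref{sgd} satisfies almost surely
\begin{equation}\label{rate}
-(1+\varepsilon)\alpha\sigma_{\min}^2\le\liminf_{k\to\infty}\frac{\log\|y_k\|}{k}\le\limsup_{k\to\infty}\frac{\log\|y_k\|}{k}\le-\Big(1-\frac\omega2\Big)\alpha\sigma_{\min}^2
\end{equation}
and
\begin{equation}\label{direction}
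\limsup_{n\to\infty}\frac1n\sum_{k<n}\sum_{\ell=1}^N(\sigma_\ell^2-\sigma_{\min}^2)\frac{\ip{y_k}{v_\ell}^2}{\|y_k\|^2}\le\varepsilon\sigma_{\min}^2 .
\end{equation}
If the rows cannot be split into two nonempty, mutually orthogonal groups, then $V=\{0\}$.
\end{theorem}

The proof rests on one observation: an update of a row leaves a trace in that row's own residual, and removing the trace takes a coincidence. This section shows that coincidences at many different magnitudes are exponentially unlikely. Section~\ref{short} shows that traces travel back to any prescribed row. Section~\ref{long} finds a row whose traces decay at the slowest rate.

\subsection{Continuous Time}
Let $\cP$ be a Poisson process of unit intensity on $\{1,\dots,M\}\times(0,\infty)$. At each point $(i,t)\in\cP$, called an \emph{update}, the error is multiplied by the contraction $I-\omega_iu_iu_i^\top$. This is~\eqref{sgd} with $k\sim Mt$. Write $y_t$ for the error at time $t$ and $\Phi_{s,t}$ for the product over $(s,t]$, and put
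\[
r_i(t)=\ip{u_i}{y_{t-}},\qquad H=\sum_i\omega_iu_iu_i^\top,\qquad\kappa=\lambda_{\min}(H)=\alpha M\sigma_{\min}^2 .
\]
The \emph{size} of the update $(i,t)$ is $|r_i(t)|$. Adding a point $(i,s)$ to a configuration changes $y_t$, for $t\ge s$, by
\begin{equation}\label{insert}
-\omega_i\,r_i(s)\,\Phi_{s,t}u_i .
\end{equation}
We use Mecke's formula $\E\sum_{p\in\cP}f(p,\cP)=\int\E f(p,\cP\cup\{p\})\,dp$ for $f\ge0$~\cite{LP}.

Let $L=\lfloor\omega^{-1/100}\rfloor$. Since $\omega_i,\kappa\ge\omega/\chi$, a large $C$ makes $L$ as large as we like and ensures
\[
\omega\le L^{-100},\qquad \max\{\Gamma,\ \log M,\ \log(1/\omega_i),\ \log(1/\kappa)\}\le\sqrt L .
\]
An event is \emph{negligible} if its probability is at most $e^{-cL}$, for an absolute $c>0$ and uniformly in $y_0$. A union of $e^{O(\sqrt L)}$ such events is negligible. Put $T_0=L^{47}$. A configuration is \emph{typical} if every row is updated at most $L$ times in every interval $(n,n+1]\subset(0,T_0]$, $n\in\mathbb{Z}$. Being atypical is negligible, and subsets of typical configurations are typical.

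\begin{lemma}\label{typical}
A typical configuration has at most $L^{48}$ updates per row and $e^{2\sqrt L}$ updates in total in $(0,T_0]$, and $\|\Phi_{s,t}-I\|\le1/L$ for $s\le t\le T_0$.
\end{lemma}
\begin{proof}
The counts are immediate. Let $d=\Phi_{s,t}z-z$. An update of row $i$ replaces the component $\ip{u_i}{d}$ by $(1-\omega_i)\ip{u_i}{d}-\omega_i\ip{u_i}{z}$. By convexity, $\|d\|^2$ grows by at most $\omega_i\ip{u_i}{z}^2$. Summing gives $\|d\|^2\le\omega L^{48}\Gamma\|z\|^2$.
\end{proof}

\subsection{Resampling}
A \emph{rule} is a measurable condition on a row $i$, a time $t$ and a number $\xi$. Given a rule and a \emph{cap} $m$, the \emph{shadow} $\bar y$ starts at $y_0$ and follows $\cP$, but skips the updates at pairs $(i,t)$ that satisfy the rule with $\xi=\bar r_i(t):=\ip{u_i}{\bar y_{t-}}$. It stops skipping once the set $S$ of such pairs, whether or not they are updates, has total length $m$. In that case we call $S$ \emph{full}. We call $S$ \emph{used} if it is full or contains an update. Induction over the updates gives
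\begin{equation}\label{shadow}
y_t-\bar y_t=-\sum_{(i,s)\in\cP\cap S,\ s\le t}\omega_i\,\bar r_i(s)\,\Phi_{s,t}u_i .
\end{equation}

\begin{lemma}\label{resample}
Conditionally on $S$ and $\cP\setminus S$, the set $\cP\cap S$ is a Poisson process on $S$. Write $\Prob'$ for this conditional probability.
\begin{enumerate}
\item[(a)] If some update $(i,t)$ satisfies the rule with $\xi=r_i(t)$, then $S$ is used.
\item[(b)] Let $m=1$. Suppose that the event $E$ holds for $\cP\setminus S$, or holds for $(\cP\setminus S)\cup\{p\}$ for every $p\in S$. Then $\Prob'(E)\ge\Prob'(S\text{ is used})/e$.
\item[(c)] Let $m$ be a positive integer and let $S$ be full. A family of finite subsets of $S$, none containing another, has $\Prob'$-probability at most $m^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cP'$ be an independent copy of $\cP$. Since $S$ is predictable, $(\cP\setminus S)\cup(\cP'\cap S)$ has unit stochastic intensity, so it is Poisson by Watanabe's characterization~\cite{Br}. It has the same shadow and the same $S$, which proves the first claim.

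For (a), if $S$ contains no update then $\bar y=y$, so the given update lies outside $S$ only because the cap was reached. For (b), $\Prob'(E)\ge|S|e^{-|S|}\ge|S|/e$, while $\Prob'(S\text{ is used})\le|S|$. Part (c) is the antichain argument of Erd\H{o}s~\cite{Er}. Realize $\cP\cap S$ as the first $n$ terms of an i.i.d.\ sequence, with $n$ Poisson of mean $m$. At most one value of $n$ gives a member of the family, and each value has probability at most $m^{-1/2}$.
\end{proof}

The next lemma is used on two time scales. Fix $\kappa'\in\{0,\kappa\}$ and write $\hat y_t=e^{\kappa't}y_t$, $\hat r_i(t)=e^{\kappa't}r_i(t)$ and $\hat\Phi_{s,t}=e^{\kappa'(t-s)}\Phi_{s,t}$. Fix $T_1\le T_2\le e^{O(\sqrt L)}$ and deterministic test times $\tau(t)\in[t,T_2]$ for $t\le T_1$. Let $R$ range over a finite set of powers of two, each with a set $\mathcal B_R$ of rows.
\begin{itemize}
\item $R$ is \emph{visited} if some update $(i,t)$ with $i\in\mathcal B_R$, $t\le T_1$ has $R\le|\hat r_i(t)|<2R$.
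\item $R$ is \emph{erased} if $|\ip{u_i}{\hat y_{\tau(t)}}|\le e^{-2L}R$ for all $i\in\mathcal B_R$, $t\le T_1$.
\item A configuration is \emph{regular} if it has at most $e^L$ updates up to time $T_2$, if $\|\hat\Phi_{s,t}\|\le e^L$ for $s\le t\le T_2$, and if $\ip{u_i}{\hat\Phi_{t,\tau(t)}u_i}\ge e^{-L}$ for every update $(i,t)$ with $i\in\bigcup_R\mathcal B_R$, $t\le T_1$.
\end{itemize}

\begin{lemma}\label{erase}
Suppose that being irregular is negligible. Then it is negligible that every $R$ is erased and at least $10L^2$ of them are visited.
\end{lemma}
\begin{proof}
Split the values of $R$ into $10L$ classes, within which consecutive values have ratio at least $2^{10L}\ge e^{6L}$. It suffices to treat one class with at least $L$ visited values. Go through this class in decreasing order. At step $R$, form the set $S_R$ for the current configuration, with cap $1$ and the rule
\[
i\in\mathcal B_R,\qquad t\le T_1,\qquad R/2\le e^{\kappa't}|\xi|\le4R,
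\]
and replace the points in $S_R$ by fresh Poisson points. By Lemma~\ref{resample} every configuration along the way is Poisson, so we may bound the probability for the final one.

Call it an \emph{accident} if, just before or after some step $R$, the configuration is irregular and has an update in $S_R$. In a given configuration, the first update in $S_R$ has $|\hat r_i(t)|\in[R/2,4R]$, so these first updates are different for different $R$. An accident therefore has probability at most $2\E[\#\{\text{updates up to }T_2\};\text{irregular}]$, which is negligible by Cauchy--Schwarz. Without an accident, \eqref{shadow} shows that step $R$ moves $\hat y$ by at most $8e^{2L}R$ on $[0,T_2]$. All later steps together move it by at most $e^{-2L}R$.

Let $E_R$ be the event that, just after step $R$, either $|\ip{u_i}{\hat y_{\tau(t)}}|>2e^{-2L}R$ for some $i\in\mathcal B_R$ and $t\le T_1$, or the configuration is irregular with an update in $S_R$. If adding a single point $(i,t)\in S_R$ gives a regular configuration, then by~\eqref{insert} it changes $\ip{u_i}{\hat y_{\tau(t)}}$ by at least $\omega_ie^{-L}R/2>4e^{-2L}R$. Thus Lemma~\ref{resample}(b) applies to $E_R$. It follows that
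\[
(1+1/e)^{\#\{\text{steps so far after which }S_R\text{ is used}\}}\cdot\mathbf 1\{\text{no }E_R\text{ so far}\}
\]
is a supermartingale. So the probability of $L$ used steps and no $E_R$ is at most $(1+1/e)^{-L}$.

Now suppose there is no accident. If every $R$ is erased in the final configuration, then no $E_R$ occurred. If $R$ is visited in the final configuration, the update responsible was already present after step $R$, because updates created later are much smaller. It then had $|\hat r_i(t)|\in[R/2,4R]$, so $S_R$ was used by Lemma~\ref{resample}(a). This proves the lemma.
\end{proof}

\section{Short Time Intervals}\label{short}
Fix a row $o$, to be chosen in Section~\ref{long}, and let $\theta=e^{-4L^2}$. Let $w_i$ be the maximum of $\prod_n\theta|G_{i_ni_{n+1}}|$ over paths from $i$ to $o$. Then $w_i\le w_o=1$ and
\begin{equation}\label{weights}
w_i|G_{ij}|\le w_j/\theta .
\end{equation}
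Every $j\ne o$ with $w_j>0$ has a \emph{parent} $i$ for which equality holds. Define
\[
X_t=\log\max_iw_i|\ip{u_i}{y_t}|\le\log\|y_t\| .
\]
By~\eqref{weights}, applied to an update and to its inverse, one update changes $X$ by at most $5L^2$. We assume $X_0>-\infty$ and scale so that $X_0=0$. First we show that $X$ does not fall far.

\begin{lemma}\label{drop}
For each $t\le T_0$, the event $X_t<-L^6$ is negligible.
\end{lemma}
\begin{proof}
Let $J=11L^3$. Apply Lemma~\ref{erase} with $\kappa'=0$, $T_1=T_2=t$, $\tau\equiv t$, the powers of two in $[\theta^{2J}/2,\|y_0\|]$, and $\mathcal B_R=\{i:2w_iR\ge\theta^{2J}\}$. Typical configurations are regular. If $X_t<-L^6$, every $R$ is erased, since $\theta^{-2J}=e^{88L^5}$. We show that a typical configuration with $X_t<-L^6$ has many visited values.

Number the updates up to time $t$ as $p=1,\dots,n$, with rows $i_p$ and signed sizes $z_p$. Then
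\[
z_p=\ip{u_{i_p}}{y_t}+\sum_{q\ge p}G_{i_pi_q}\omega_{i_q}z_q .
\]
Let $F_j=\{p:w_{i_p}|z_p|\ge\theta^{2j}\}$. For $p\in F_j$ with $j<J$, the first term and the terms with $q\notin F_{j+1}$ contribute at most $(e^{-L^6}+n\theta^{2j+1})/w_{i_p}\le|z_p|/2$, by~\eqref{weights}. The same estimate for the row that attains $X_0$ shows that $F_1\neq\emptyset$.

The matrix $(G_{i_pi_q})$ has norm at most $L^{48}\Gamma$. By dyadic splitting, taking its upper triangle increases the norm by a factor of at most $1+\lceil\log_2n\rceil$. Hence
\[
\|z|_{F_j}\|\le2\omega L^{50}\|z|_{F_{j+1}}\|\le\tfrac12\|z|_{F_{j+1}}\| .
\]
Since $n\le e^{2\sqrt L}$, the largest size in $F_j$ at least doubles when $j$ increases by $L$. So at least $11L^2$ values of $R$ are visited.
\end{proof}

Next we show that activity moves towards $o$. Put $T=L^{41}$ and $I_j=(jT,(j+1)T]$. The \emph{influence} of row $c$ on row $a$ at time $t$ is $|G_{ac}r_c(t)|$. Row $a$ is \emph{driven at level $R$} in $I_j$ if, for at least half of the times in $I_j$, some row has influence at least $R$ on it.

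\begin{lemma}\label{start}
If $|\ip{u_a}{y_0}|=R>0$, then with probability at least $1/5$ row $a$ is driven at level $e^{-2L}R$ in $I_1$.
\end{lemma}
\begin{proof}
Use cap $1$ and the rule $t\le1$, $|G_{ai}\xi|\ge e^{-L}R$. Suppose the configuration is typical and $a$ is updated in $(0,1]$. Then some update satisfies the rule: otherwise $|r_a|$ stays above $R/2$, and the update of $a$ satisfies it. So $S$ is used with probability at least $0.63$. Adding $(c,s)\in S$ to a typical configuration with no point in $S$ changes $G_{ac}r_c(t)$ by at least $\omega_ce^{-L}R/2\ge2e^{-2L}R$ for every $t\in I_1$. Apply Lemma~\ref{resample}(b) to the event ``driven or atypical''.
\end{proof}

A driven row might still have a small residual nearly all the time, if other rows cancel each push at once. The next lemma excludes this. The cancelling rows retain traces and become drivers themselves, so their number would have to double repeatedly.

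\begin{lemma}\label{occupy}
Fix a row $a$ and $R>0$, and put $R_j=e^{-2jL}R$. With probability at least $1-L^{-6}$, if $a$ is driven at level $R$ in $I_0$, then $|r_a|\ge R_{L+1}$ for a total time of at least $m_1=L^{33}$ in $I_0\cup\dots\cup I_L$.
\end{lemma}
\begin{proof}
Let $\mathcal T$ be the predictable set formed by the first $m_1$ units of time at which $|r_a|\ge R_{L+1}$. Let $\mathcal H$ be the event that the conclusion fails. Let $n_j(t)$ be the number of rows with influence at least $R_j$ on $a$, and let $E_j$ be the event that $n_j\ge2^j$ on at least half of $I_j$. Then $E_0$ is the hypothesis, and $E_L$ is impossible because $2^L>M$. We bound the probability of $\mathcal H\cap E_j\cap E_{j+1}^c$ for $j<L$, discarding negligible events.

Call an update \emph{special} if its time lies in $I_j\cap\mathcal T$ and its influence on $a$ is at least $e^{-L}R_j$. On $E_j$, the updates in $I_j$ of influence at least $R_j$ have total intensity at least $2^jT/2$, so there are at least $2^jT/4$ of them. Those at times in $\mathcal T$ are special. On $\mathcal H$, each of the others starts from $|r_a|<R_{L+1}$ and changes $r_a$ by at least $e^{-\sqrt L}R_j$. Between two of the latter, $|r_a|$ must return below $R_{L+1}$. The first return uses at most $e^{2\sqrt L}$ updates, all at times in $\mathcal T$, so one of them is special. Hence there are at least $2^jT/10$ special updates.

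For $t\in I_{j+1}$, let $Y(t)$ count the special updates whose row has influence less than $R_{j+1}$ at time $t$. Each row is updated at most $2m_1$ times in $\mathcal T$, outside a negligible event. So if $E_{j+1}$ fails, then for at least half of the $t\in I_{j+1}$ we have $n_{j+1}(t)\le2^{j+1}$ and $Y(t)\ge2^jT/20$. We claim that for each $t$ and $n$,
\begin{equation}\label{mecke}
\E[\,Y(t);\ n_{j+1}(t)\le n,\ \text{typical}\,]\le m_1(n+4\Gamma).
\end{equation}

Fix a configuration and $s\in I_j\cap\mathcal T$. Let $Q$ be the set of rows $c$ such that, after adding $(c,s)$, the event in~\eqref{mecke} holds and $(c,s)$ is counted by $Y(t)$. By Mecke's formula it suffices to show $|Q|\le n+4\Gamma$. Choose $b\in Q$ with $\omega_b|r_b(s)|$ smallest. At most $4\Gamma$ rows $c$ have $|G_{bc}|>1/2$. For any other $c\in Q$, compare $r_c(t)$ after adding $(c,s)$ and after adding $(b,s)$. By~\eqref{insert} and Lemma~\ref{typical}, the two values differ by
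\[
\big|\omega_cr_c(s)\ip{u_c}{\Phi_{s,t}u_c}-\omega_br_b(s)\ip{u_c}{\Phi_{s,t}u_b}\big|\ge\omega_c|r_c(s)|/4 .
\]
After adding $(b,s)$, the influence of $c$ at time $t$ is therefore at least $\omega_ce^{-L}R_j/4-R_{j+1}\ge R_{j+1}$. Since $b\in Q$, there are at most $n$ such rows. This proves~\eqref{mecke}.

Averaging~\eqref{mecke} over $t$ bounds the required probability by $240m_1\Gamma/T$ plus a negligible term. The sum over $j<L$ is at most $L^{-6}$.
\end{proof}

\begin{lemma}\label{step}
Fix a row $a$ and $R>0$. With probability at least $1-L^{-5}$, if $a$ is driven at level $R$ in $I_0$, then either $|r_a|>e^{22L^6}R$ at some time in $I_0\cup\dots\cup I_L$, or $|r_a|\ge e^{-3L^2}R$ on at least half of $I_{L+1}$.
\end{lemma}
\begin{proof}
Suppose the conclusion of Lemma~\ref{occupy} holds and the first alternative fails. Then for one of at most $L^7$ fixed numbers $\rho$ with $|\rho|\ge R_{L+1}$, we have $r_a/\rho\in[1,2]$ for a total time of at least $m=L^{26}$. Fix $\rho$, and use cap $m$ and the rule $i=a$, $t\le(L+1)T$, $\xi/\rho\in[1/2,4]$. For a typical configuration, \eqref{shadow} gives $|r_a-\bar r_a|\le|\rho|/10$, so $S$ is full.

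Fix $t\in I_{L+1}$. By~\eqref{insert}, adding a point of $S$ to a typical configuration decreases $r_a(t)/\rho$ by at least $\omega_a/4$. So among the typical configurations with $|r_a(t)|<\omega_a|\rho|/8$ and given $\cP\setminus S$, none contains another. By Lemma~\ref{resample}(c) they have conditional probability at most $L^{-13}$. The probability that this inequality holds on half of $I_{L+1}$ is then at most $2L^{-13}$. Sum over $\rho$, and note that $\omega_a|\rho|/8\ge e^{-3L^2}R$.
\end{proof}

Divide time into \emph{rounds} of length $T_0$. A round starting at time $s$ is \emph{marked} if it contains an update of $o$ with size in $[e^{X_s-L^6},e^{X_s+21L^6}]$.

\begin{proposition}\label{drift}
We have $\E\big[e^{-X_{T_0}/(20L^6)};\ \text{the first round is unmarked},\ X_{T_0}\ge-L^6\big]\le1$.
\end{proposition}
\begin{proof}
Let $c_0$ be a row attaining $X_0$, and let $c_1,\dots,c_g$ be its successive parents, stopping at $o$ or at $g=22L^4$. Define $R^{(n)}$ by $w_{c_n}R^{(n)}=e^{nL^2-2L}$, so that $R^{(n+1)}=|G_{c_{n+1}c_n}|e^{-3L^2}R^{(n)}$. By Lemma~\ref{start}, $c_0$ is driven at level $R^{(0)}$ in $I_1$ with probability at least $1/5$. For $n=0,\dots,g$, apply Lemma~\ref{step} to $c_n$ and $R^{(n)}$ from the start of $I_{1+n(L+1)}$. For $n<g$, its second alternative supplies the hypothesis for $c_{n+1}$. All these intervals end before $T_0$.

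Thus with probability at least $1/5-23/L$, either $X$ reaches $21L^6$, or $c_g=o$ and $|r_o|\ge e^{-4L^2}$ for a time $T/2$. In the second case $o$ is updated during that time, outside a negligible event, so the round is marked or $X$ reaches $21L^6$. Once $X$ reaches $21L^6$, Lemma~\ref{drop} and the strong Markov property give $X_{T_0}\ge20L^6$, outside a negligible event. So with probability at least $0.1$ the round is marked or $X_{T_0}\ge20L^6$. The expectation is at most $0.9e^{1/20}+0.1e^{-1}<1$.
\end{proof}

\section{Long Time Intervals}\label{long}
Let $t_*$ be the least even multiple of $T_0$ with $\kappa t_*\ge L^{12}$. Since $\kappa T_0\le\omega\Gamma T_0\le1$, we have $\kappa t_*\le L^{12}+2$ and $t_*\le e^{2\sqrt L}$. Put
\[
h(s)=\max_i\|e^{-sH}u_i\|,
\]
and let $o$ be a row attaining the maximum at $s=t_*/2$.

\begin{lemma}\label{root}
The event $e^{\kappa t_*}\ip{u_o}{\Phi_{0,t_*}u_o}<e^{-L}$ is negligible.
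\end{lemma}
\begin{proof}
The function $h$ is decreasing and log-convex with $h(0)=1$, so $h(t)h(s-t)\le h(s)$. If $v$ is a unit eigenvector of $H$ for $\kappa$, then $\sum_i\omega_i\ip{u_i}{v}^2=\kappa$. Hence $h(s)^2\ge e^{-2\kappa s}\kappa/M$.

Start from $y_0=u_o$, and let $\zeta$ be the first time at which $\|y_t\|\ge2h(t)$. For an integer $s\le t_*/2$, consider the martingale $Z_t=e^{-(s-t)H}y_t-e^{-sH}u_o$ on $[0,s]$, stopped at $\zeta$. Its jump at $(i,t)$ has norm at most $\omega_i|r_i(t)|h(s)/h(t)$. The same update lowers $\|y\|^2$ by at least $\omega_ir_i(t)^2$. So an interval on which $h$ falls by a factor of at most two contributes at most $16\omega h(s)^2$ to the quadratic variation $[Z]_s$. We need $O(L^{12})$ such intervals to cover $[0,s]$.

For $p\ge2$, Burkholder's inequality for Hilbert-space martingales~\cite{Bu} states that $\E\|Z_s\|^p\le(p-1)^p\,\E([Z]_s^{p/2})$. With $p=L$ it shows that $\|Z_s\|>h(s)/5$ is negligible. Exclude these events for all $s$. If $\|y_{s-1}\|\le1.2\,h(s-1)$, then $\|y_t\|\le1.2\,e^{\omega\Gamma}h(t)<2h(t)$ on $[s-1,s]$. By induction, $\zeta>t_*/2$.

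So $\Phi_{0,t_*/2}u_o$ lies within $h(t_*/2)/5$ of $e^{-t_*H/2}u_o$, which has norm $h(t_*/2)$. The factors are symmetric, so by time reversal $\Phi_{t_*/2,t_*}^\top u_o$ has the same law as $\Phi_{0,t_*/2}u_o$. Outside a negligible event, their inner product is at least $h(t_*/2)^2/2\ge e^{-\kappa t_*}\kappa/(2M)$.
\end{proof}

\begin{proposition}\label{survive}
Let $\hat X_t=X_t+\kappa t$, with $X_0=0$. It is negligible that $\hat X_t<-L^{11}$ for all $t\in[t_*,2t_*]$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{erase} with $\kappa'=\kappa$, $T_1=t_*$, $T_2=2t_*$, $\tau(t)=t+t_*$, the powers of two in $[e^{-2L^{11}/3},1]$, and $\mathcal B_R=\{o\}$. We check regularity. The number of updates is controlled by Markov's inequality. As in~\eqref{second}, $\E\|\hat\Phi_{s,t}\|_F^2\le Ne^{\omega\kappa(t-s)}\le2M$. This bounds $\hat\Phi$ at integer times, and other times cost a factor of at most $e^{2\kappa}$. The last condition follows from Lemma~\ref{root} and Mecke's formula.

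On the event in question every $R$ is erased. By Lemma~\ref{drop}, we may assume that no round before $t_*$ lowers $X$ by more than $L^6$. By Proposition~\ref{drift}, iterated, and Markov's inequality, we may also assume that no stretch of consecutive unmarked rounds lowers it by more than $20L^7$.

For each integer $1\le n\le L^3/2$, take the last round boundary before $t_*$ at which $\hat X\ge-nL^8$. At the next boundary, $\hat X\ge-nL^8-L^6$. Since $\hat X_{t_*}<-L^{11}$, a marked round must follow before $t_*$, and the first one starts with $\hat X\in[-nL^8-21L^7,-nL^8)$. It contains an update of $o$ with $\log|\hat r_o|$ within $22L^7$ of $-nL^8$. So at least $\lfloor L^3/2\rfloor\ge10L^2$ values of $R$ are visited.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $V$ be the orthogonal complement of the rows with $w_i>0$. Then $X_0>-\infty$ for $y_0\notin V$. If the rows cannot be split into orthogonal groups, all $w_i$ are positive and $V=\{0\}$.

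Put $\tau_0=0$. Let $\tau_{n+1}$ be the first time in $[\tau_n+t_*,\tau_n+2t_*]$ at which $\hat X\ge\hat X_{\tau_n}-L^{11}$, or $\tau_n+2t_*$ if there is none. One update changes $X$ by at most $5L^2$, so the increments $\hat X_{\tau_{n+1}}-\hat X_{\tau_n}$ have conditional second moments at most $e^{O(\sqrt L)}$. By Proposition~\ref{survive} and Cauchy--Schwarz, their conditional means are at least $-2L^{11}$. The strong law for martingales gives $\liminf\hat X_{\tau_n}/n\ge-2L^{11}$ almost surely. Since $\tau_n\ge nt_*$, the gaps are bounded, and $\|y_t\|$ is nonincreasing,
\[
\liminf_{t\to\infty}t^{-1}\log\|y_t\|\ge-(1+2/L)\kappa .
\]
With $k\sim Mt$, this is the lower bound in~\eqref{rate}. The upper bound follows from~\eqref{second}.

In discrete time the increments of $\log\|y_k\|$ are bounded. By~\eqref{second} and Jensen's inequality, their conditional means are at most $-(1-\omega/2)\alpha\|Ay_k\|^2/\|y_k\|^2$. The strong law and the lower bound just proved give
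\[
\limsup_{n\to\infty}\frac1n\sum_{k<n}\frac{\|Ay_k\|^2}{\|y_k\|^2}\le\frac{1+2/L}{1-\omega/2}\,\sigma_{\min}^2\le(1+\varepsilon)\sigma_{\min}^2,
\]
which is~\eqref{direction}.
\end{proof}

\section{Blocks of Rows}
Now let each term be a block of equations, $f_i(x)=\frac12\|A_i(x-x_*)\|^2$, with $H_i=A_i^\top A_i\preceq I$. SGD with uniform sampling gives $y_{k+1}=(I-\alpha H_{i_k})y_k$. The remaining notation in this section is independent of the previous ones.

\begin{theorem}\label{block}
Let $\alpha\in(0,1)$ and $\delta\in(0,1/2)$. There are $M,N$ with $\log(MN)=O(\alpha^{-1}\log(1/\delta))$, symmetric $N\times N$ matrices $0\preceq H_i\preceq I$ and a unit vector $v$ with the following properties. At least $(1-\delta)M$ of the $H_i$ equal $I-vv^\top$, so the Hessian of $F$ has an eigenvalue at most $\delta$. Nevertheless, almost surely and for every $y_0$,
\[
\limsup_{k\to\infty}k^{-1}\log\|y_k\|\le(1-\delta)\log(1-\alpha).
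\]
\end{theorem}

Choose powers of two $m\in[1/\alpha,2/\alpha)$ and $K\in[9/\delta,18/\delta)$, and let $h=C_1K^2m$. Let $T=h^r$ be the least power of $h$ with $T\ge K^{C_0m}h^{203}$. Here $C_0$ is the constant of Lemma~\ref{near}, and $C_1$ is a large absolute power of two, so that $T\le2^{h/2}$ and $r\le h$.

We again use Poisson clocks. A \emph{gadget} consists of a Euclidean space, a unit vector $z$, and symmetric matrices with spectrum in $[1-\alpha,1]$, each applied at its own rate. It \emph{kills} a time interval if the product $\Psi$ of its matrices over that interval has $\ip{z}{\Psi z}=0$. In every gadget, $D=I-\alpha zz^\top$.

\begin{lemma}\label{far}
There is a gadget of dimension at most $T^5$ and total rate at most $1/K$ which, with probability at least $1-1/h$, kills every subinterval of $[0,T]$ of length at least $h^{40}$.
\end{lemma}
\begin{proof}
Let $d=h^2$ and $\lambda_i=1-\alpha i/d$ for $0\le i\le d$. Lagrange extrapolation to $0$ gives $c_i$ with $\sum c_i=1$ and $\sum c_i\lambda_i^p=0$ for $1\le p\le d$, and $\sum|c_i|\le(2d/\alpha)^d/d!\le e^{h^3}$. For $\xi\in\{0,\dots,d\}^r$ put $c_\xi=\prod_lc_{\xi_l}$.

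The space is $\mathbb{R}z\oplus\bigoplus_\xi W_\xi$, with $\dim W_\xi=T^2$. For $1\le l\le r$, let $B_l$ fix $z$ and act as $\lambda_{\xi_l}$ on $W_\xi$. In $W_\xi$ choose $T^2$ vectors with squared norm $T^2|c_\xi|$ and pairwise inner products $-c_\xi$. They exist because this Gram matrix is diagonally dominant. Summing over $\xi$ gives vectors $g_1,\dots,g_{T^2}\perp z$ with $\|g_j\|^2\le T^2e^{h^4}$. For $j\ne j'$,
\begin{equation}\label{kernel}
\ip{g_{j'}}{B_1^{p_1}\cdots B_r^{p_r}g_j}=-\prod_l\sum_ic_i\lambda_i^{p_l}.
\end{equation}
Put $n=h^6$ and $\eta^2=16\alpha^{-2}(1-\alpha/4)^2(1-\alpha)^n\le16h^2e^{-h^5}$. Then $q_j=(z+\eta g_j)/2$ has norm at most one. Let $P_j=I-\alpha q_jq_j^\top$. For $j\neq j'$,
\begin{equation}\label{zero}
\ip{z}{P_{j'}D^nP_jz}=(1-\alpha/4)^2(1-\alpha)^n-\alpha^2\eta^2/16=0 .
\end{equation}

Give $D$, $B_l$ and $P_j$ the rates $h^{-1}$, $h^{-6-l}$ and $h^{-7}T^{-2}$. On $[0,T]$, the following fail with probability at most $h^{-14}$, $h^{-6}$, $T2^{-h}$ and $Te^{-h}$ respectively.
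\begin{enumerate}
\item No $P_j$ occurs twice.
\item $B_r$ does not occur.
\item For $l<r$, every interval with more than $d$ occurrences of $B_l$ contains $B_{l+1}$.
\item Every interval of length $h^{40}$ contains a consecutive string $B_1P_{j'}D^nP_jB_1$.
\end{enumerate}
For 3, an occurrence of $B_l$ is followed by $d$ more before the next $B_{l+1}$ with probability $(1+1/h)^{-d}\le2^{-h}$. For 4, a cell of length $h^7$ consists of exactly such a string with probability at least $e^{-n-3}n^n/(n+4)!\ge h^{-31}$, and each interval contains $h^{32}$ consecutive cells of a fixed grid.

Assume 1--4. Any interval containing $B_1$ contains some $B_l$ between $1$ and $d$ times, namely the one with $l$ largest, so~\eqref{kernel} vanishes for it. Expand every $P_j$ in $\ip{z}{\Psi z}$. Each term is a product of scalars $\ip{q'}{\Psi'q}$, where $\Psi'$ is the product of the factors $D,B_l$ in a subinterval, and $q,q'\in\{z,q_1,q_2,\dots\}$ are not the same $q_j$. If $\Psi'$ contains $B_1$, only the $z$-components contribute. So replacing every $B_1$ by $zz^\top$ does not change $\ip{z}{\Psi z}$, and the lemma follows from 4 and~\eqref{zero}.
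\end{proof}

\begin{lemma}\label{near}
There are $2\log_2(2m)$ two-dimensional gadgets, of total rate at most $1/K$, with the following property. For each time $c$ there is an event of probability at least $e^{2m}K^{-C_0m}h^{-160}$, determined within distance $h^{40}$ of $c$, on which every interval $(s,t)\ni c$ with $m<\max(c-s,t-c)\le h^{40}$ is killed by one of them. The constant $C_0$ is absolute.
\end{lemma}
\begin{proof}
Let $J=\log_2m$. For $0\le j\le J$ put $k=m2^{-j}$ and $n=2(j+2)m$. Take $z=(1,0)$ and $P_\pm=I-\alpha q_\pm q_\pm^\top$ with $q_\pm=(\cos\phi,\pm\sin\phi)$. With $\beta=1-(1-\alpha)^k\ge2^{-j-1}$,
\[
\ip{z}{P_-^kD^nP_+^kz}=(1-\alpha)^n(1-\beta\cos^2\phi)^2-\beta^2\cos^2\phi\sin^2\phi .
\]
This is positive at $\phi=0$ and negative at $\phi=\pi/4$, so we can choose $\phi$ to make it zero.

Let $t_j=32Km2^j$, $\rho_0=m$, $\rho_j=t_j$ for $1\le j\le J$, and $\rho_{J+1}=h^{40}$. Take two copies of gadget $j$, with rate $k/\rho_{j+1}$ for each of $P_\pm$ and $n/t_j$ for $D$. The total rate is at most $\sum_j4(j+3)m/t_j\le1/K$.

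The event requires, for each $j$, that the first copy perform exactly the string $P_-^kD^nP_+^k$ in $(c,c+\rho_j)$, that the second do so in $(c-\rho_j,c)$, and that neither have another $P_\pm$ within $\rho_{j+1}$ of $c$. If $\rho_j<\max(c-s,t-c)\le\rho_{j+1}$, one of the two copies then kills $(s,t)$. With $w=n+2k$, the probability for one copy is
\[
e^{-4k-n\rho_j/t_j}\frac{\rho_j^w}{w!}\Big(\frac{k}{\rho_{j+1}}\Big)^{2k}\Big(\frac n{t_j}\Big)^n
\ge\frac1{3n}\Big(\frac{\rho_j}{t_j}\Big)^n\Big(\frac{k\rho_j}{e^2w\rho_{j+1}}\Big)^{2k}.
\]
Its negative logarithm is $O(m\log K)$ for $j=0$ and $O(mj2^{-j}+\log m)$ for $j\ge1$, with an extra $80\log h$ for $j=J$. Summing proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{block}]
Let $\mathbb{R}^N$ be the tensor product of all the gadgets, each acting on its own factor, and let $v$ be the tensor product of their vectors $z$. Add the \emph{base} matrix $(1-\alpha)I+\alpha vv^\top$, at the rate $p_0\ge1-2/K$ that makes the total rate one. All rates are multiples of $1/M$ for $M=h^{40}T^2$. Repeating the matrices accordingly defines the $I-\alpha H_i$, and $\log(MN)=O(m\log K)$.

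Call $c$ a \emph{cut} if $(s,t)$ is killed by some gadget for all base times $s<c<t$ in $[0,T]$. On the event of Lemma~\ref{far}, a time $c$ is a cut if the event of Lemma~\ref{near} holds and there is no base time within $m$ of $c$. The last two conditions have joint probability at least $K^{-C_0m}h^{-160}$. Divide $[0,T]$ into $K$ equal windows. Each allows $T/(2Kh^{40})$ independent attempts. So every window contains a cut, except with probability at most $1/h+Ke^{-h}\le1/K$.

Let $\Phi$ be the product over $[0,T]$. Let $\nu$ be the number of base times, and let $\nu_*$ be the largest number in one window. Expand every base matrix. Then $\Phi$ is a sum over sets $U$ of base times, at which $vv^\top$ is chosen, of contractions with weights $\alpha^{|U|}(1-\alpha)^{\nu-|U|}$. A term vanishes if $U$ has points on both sides of a cut. If each window has a cut, the remaining sets $U$ lie in one of $K+1$ intervals, each meeting at most two windows. Hence
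\[
\|\Phi\|\le(K+1)(1-\alpha)^{\nu-2\nu_*}.
\]
In all cases $\|\Phi\|\le1$. We have $\E\nu_*\le2T/K$ and $\E[\nu;\text{some window has no cut}]\le T/K+\sqrt T$. Therefore
\[
\E\log\|\Phi\|\le\big(p_0T-5T/K-\sqrt T\big)\log(1-\alpha)+\log(K+1)\le(1-9/K)\,T\log(1-\alpha).
\]
Submultiplicativity and the law of large numbers finish the proof.
\end{proof}

Gradient descent with a small step size avoids strict saddle points from almost every start~\cite{Lee}. The same construction shows that SGD need not.

\begin{corollary}\label{saddle}
For every $\eta\in(0,1)$ there is an average of $M$ quadratics on $\mathbb{R}^N$, with $\log(MN)=O(1/\eta)$ and component Hessians of norm at most one, whose Hessian has an eigenvalue at most $-1/2$, and on which SGD with step size $\eta$ converges to the saddle point almost surely from every start.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{block} with $\alpha=2\eta/(1+\eta)$ and $\delta=1/4$, and use the Hessians $2H_i-I$. Since $I-\eta(2H_i-I)=(1+\eta)(I-\alpha H_i)$, the exponent is at most $\frac14\log(1+\eta)+\frac34\log(1-\eta)\le-\eta/2$.
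\end{proof}

\section{Comments}
The exponents in Theorem~\ref{main} have not been optimized and are far from practical values. Since $\Gamma\ge M/N$, the theorem requires a polynomially small relaxation for very tall or very coherent matrices. We do not know whether the dependence on $\Gamma$ or on the logarithm is needed for single rows. Theorem~\ref{block} does not decide this, because it uses updates of high rank. Its example is tuned to the step size, and the speed-up is established on a time scale exponential in $1/\alpha$. Inconsistent problems and decaying step sizes, which are also studied in~\cite{CN}, are not treated here.

\begin{thebibliography}{99}
\small
\bibitem{AWL} A.~Agaskar, C.~Wang and Y.~M. Lu. Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities. \emph{IEEE GlobalSIP}, 2014.
\bibitem{AL} Z.~Allen-Zhu and Y.~Li. First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate. \emph{FOCS}, 2017.
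\bibitem{AEV} A.~Avila, A.~Eskin and M.~Viana. Continuity of the Lyapunov exponents of random matrix products. Preprint, 2023.
\bibitem{Ba} P.~G. Barrientos. Pointwise H\"older continuity of Lyapunov exponents of random matrix products. arXiv:2610.12698, 2026.
\bibitem{Br} P.~Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
\bibitem{Bu} D.~L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158:75--94, 1988.
\bibitem{CE} D.~Chemnitz and M.~Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.
\bibitem{CN} L.~Chen and Y.~Nakatsukasa. Eigen-componentwise convergence of SGD on quadratic programming. arXiv:2411.06476, 2024.
\bibitem{DDS} J.~De~Moor, F.~Dorsch and H.~Schulz-Baldes. Partially hyperbolic random dynamics on Grassmannians. arXiv:2206.03444, 2022.
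\bibitem{Er} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.
\bibitem{JJL} Y.~Jiao, B.~Jin and X.~Lu. Preasymptotic convergence of randomized Kaczmarz method. \emph{Inverse Problems}, 33:125012, 2017.
\bibitem{Ki} Y.~Kifer. Perturbations of random matrix products. \emph{Z. Wahrsch. Verw. Gebiete}, 61:83--95, 1982.
\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{Lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan and B.~Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.
\bibitem{St} S.~Steinerberger. Randomized Kaczmarz converges along small singular vectors. \emph{SIAM J. Matrix Anal. Appl.}, 42:608--615, 2021.
\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.
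\bibitem{Z2} L.~Ziyin, B.~Li, T.~Galanti and M.~Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093, 2023.
\bibitem{Z1} L.~Ziyin, B.~Li, J.~B. Simon and M.~Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774, 2021.
\end{thebibliography}
\end{document}
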